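# Compositional Game Theory with Restricted States: What Probabilistic Open Games Can Compose

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic open game records mixed equilibria, but only at pure states. We ask which solution concepts for finite games can be composed from this information, by any rules whatever. Suppose that a solution concept maximises utility in one-player games and is unaffected by deleting strictly dominated moves. If it composes over pure states, we show that it is a function of the pure Nash equilibria and the best replies at them, and that it gives Matching Pennies no solution. Under the dominance condition alone, a compositional solution concept can solve every game only if equilibria are recorded at every mixed state. Approximation changes the answer: for each $\varepsilon>0$ we construct a symmetric monoidal category of probabilistic open games whose equilibria include all Nash equilibria and are all $\varepsilon$-Nash equilibria.

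## 1 Introduction

Open games [7] let one compute the equilibria of a large game from those of its components. Ghani, Kupke, Lambert and Nordvall Forsberg [8] added mixed strategies with minimal changes: equilibria become distributions, while the states at which they are recorded stay pure. Since a randomising game hands a mixed state to its successor, they use a lifting to infer equilibria at mixed states from equilibria at pure ones. They state that this gives a symmetric monoidal category (see also [1, Example 37]). Example 2 below shows that the unit and interchange laws fail. One may then hope that another lifting, another parallel composition or another solution concept will work. Our question is therefore: *which solution concepts can be composed at all from equilibria at pure states, or at some restricted class of mixed states?*

We study this for finite games, first for solution concepts that are unaffected by deleting strictly dominated moves. Over pure states, those that also maximise utility collapse to a recoding of pure Nash equilibrium, at least on games without ties (Theorem 10 and Corollary 11). Over a general class of states, a game can have a solution only if one of its Nash equilibria is a limit of permitted states (Theorem 14). Solving all games requires all states (Theorem 15), so that even the rational ones do not suffice. In contrast, the design of [8] does work for an arbitrarily small enlargement of Nash equilibrium, with a new lifting (Theorem 17).

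The closest earlier work is that of Bolt, Hedges and Zahn [2], whose Bayesian open games use all mixed states. They explain why a simpler notion of context breaks their construction. Zwart and Marsden [16] rule out distributive laws between various monads. Our negative results assume no particular construction. In game theory, Peleg and Tijs [15] and Norde et al. [14] characterise Nash equilibrium by prescribing how a solution relates to the solutions of reduced games. We assume only that it is determined by them, together with the remaining players' payoffs. The characterisations in [3, 4] use a different axiom, about mixtures of games. The betting spectator of Section 5 is borrowed from Nau and McCardle [13].

## 2 Probabilistic Open Games

Throughout, sets of states, moves and strategies are finite and nonempty, and utilities lie in finite-dimensional real vector spaces. We write $\mathcal DX$ for the distributions on $X$, $\delta_x$ for a point distribution, and $\phi\otimes\psi$ for an independent product.

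**Definition 1** ([8]). A *probabilistic open game* $\mathcal G:(X,S)\to(Z,R)$ consists of

- a strategy set $\Sigma$,
- a play function $P:\Sigma\times X\to Z$,
- a coutility function $C:\Sigma\times X\times R\to S$, which we require to be affine in $R$, and
- an equilibrium function $E:X\times(Z\to R)\to\mathcal P(\mathcal D\Sigma)$.

Games that differ by a bijection of strategy sets are identified.

A *lens* is a game with one strategy, which is always an equilibrium. The *player* $\mathcal A_Y:(1,0)\to(Y,\mathbb R)$ has strategy set $Y$, outputs its strategy, and has equilibria $\mathcal D(\arg\max k)$ at the utility function $k$.

In a composite, strategy sets are multiplied, and play and coutility functions are composed as for pure open games [7]. The equilibria of the parallel and sequential composites in [8] are

$$E_{\mathcal G\otimes\mathcal H}((x,x'),k)=\{\phi\otimes\psi\mid \phi\in E_{\mathcal G}(x,k_1),\ \psi\in E_{\mathcal H}(x',k_2)\},\tag{1}$$

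$$E_{\mathcal G;\mathcal H}(x,k)=\{\phi\otimes\psi\mid \phi\in E_{\mathcal G}(x,k_\psi),\ \psi\in\Lambda(E_{\mathcal H}(-,k))(\alpha)\}.\tag{2}$$

In (1), $k_1(z)=\mathbb E_{\tau\sim\psi}\,\pi_1k(z,P_{\mathcal H}(\tau,x'))$, and $k_2$ is defined symmetrically. In (2), $k_\psi(z)=\mathbb E_{\tau\sim\psi}\,C_{\mathcal H}(\tau,z,k(P_{\mathcal H}(\tau,z)))$, and $\alpha$ is the distribution of $P_{\mathcal G}(\sigma,x)$ for $\sigma\sim\phi$. Finally, $\Lambda$ is the relational Kleisli lifting

$$\Lambda(F)(\alpha)=\sum_{z\in\operatorname{supp}\alpha}\alpha(z)\operatorname{conv}F(z).$$

**Example 2.** Let $\mathcal A=\mathcal A_{\{H,T\}}$. If two players each receive $1$ when their coins match and $0$ otherwise, then $\mathcal A\otimes\mathcal A$ has three equilibria. The game $\mathcal{ID};(\mathcal A\otimes\mathcal A)$ has their entire convex hull, so the unit law fails.

There is a second failure that does not come from convex hulls. The monoidal laws require $\mathcal A\otimes\mathcal A=\mathcal A;(\mathcal{ID}\otimes\mathcal A)$. Let the second player pay the first $2$ at $HH$, $1$ at $TT$, and nothing otherwise. The left side has the unique equilibrium $\phi(H)=\psi(H)=\frac13$. On the right, the lifting averages the second player's replies to pure moves, as in best-reply matching [6], and forces $\psi(H)=\phi(T)$. The unique equilibrium then has $\phi(H)=\frac23$ and $\psi(H)=\frac13$.

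## 3 Compositional Solution Concepts

To treat all possible repairs at once, we define compositionality without fixing any composition rules.

A *normal-form game* $u$ has a finite set $I$ of players, move sets $Y_i$, and payoffs $u_i:Y\to\mathbb R$ on $Y=\prod_iY_i$. Payoffs extend to distributions by expectation. We regard mixed strategy profiles as product distributions on $Y$.

**Definition 3.** A *solution concept* assigns to each normal-form game a possibly empty set $\operatorname{Sol}(u)\subseteq\mathcal DY$. It must be invariant under renaming players and moves, and under erasing players who have only one move.

- It *respects dominance* if $\operatorname{Sol}(u)$ is unchanged by deleting a move that is strictly dominated by another move. In particular, such a move has probability zero.
- It is *maximising* if $\operatorname{Sol}(u)=\mathcal D(\arg\max u)$ in one-player games.

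Nash equilibria, correlated equilibria, and lotteries over pure Nash equilibria all have both properties.

Suppose that $u^+$ has an extra player with a strictly dominant move $c$, and restricts to $u$ when $c$ is played. If $\operatorname{Sol}$ respects dominance, then

$$\operatorname{Sol}(u^+)=\operatorname{Sol}(u)\otimes\delta_c.\tag{3}$$

We describe the systems to be composed by parametrised lenses, following Capucci et al. [5].

**Definition 4.** A *network* $N:(X,S)\to(Z,R)$ consists of players $I$ with move sets $Y_i$, functions $P$ and $C$ as in Definition 1 with $\Sigma=\prod_iY_i$, and a payoff function $U:\Sigma\times X\times R\to\mathbb R^I$ that is affine in $R$.

A composite of networks has the players of both components. In $N\otimes N'$ they keep their payoff functions. In $N;N'$, writing $z=P(\sigma,x)$, the players of $N'$ receive $U'(\tau,z,r)$ and those of $N$ receive $U(\sigma,x,C'(\tau,z,r))$. Up to renaming, networks form a symmetric monoidal category.

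A *context* for $N$ consists of a state $\alpha\in\mathcal DX$ and a utility function $k:X\times Z\to R$. It determines a normal-form game

$$N(\alpha,k):\quad\sigma\mapsto\mathbb E_{x\sim\alpha}\,U\big(\sigma,x,k(x,P(\sigma,x))\big).$$

**Definition 5.** A *class of states* is a family of subsets $\mathcal MX\subseteq\mathcal DX$ that contains the point distributions and is preserved by bijections. The *open game* of a network is $[\![N]\!]=(\Sigma,P,C,E)$, where

$$E(\alpha,k)=\operatorname{Sol}(N(\alpha,k))\qquad\text{for }\alpha\in\mathcal MX.$$

We call $\operatorname{Sol}$ *compositional over $\mathcal M$* if $[\![N;N']\!]$ and $[\![N\otimes N']\!]$ are determined by $[\![N]\!]$ and $[\![N']\!]$.

In that case the open games $[\![N]\!]$ form a symmetric monoidal category, as a quotient of the category of networks. The class of *pure states* consists of the point distributions. At $\delta_x$ only $k(x,-)$ matters, so for this class $[\![N]\!]$ is a probabilistic open game.

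The next lemma shows that Definition 5 covers the repairs of [8] that we have in mind. Its substitution hypothesis says that $E(x,k)$ describes what happens when the game is supplied with $x$ and $k$.

**Lemma 6.** *Let a collection of probabilistic open games satisfy the symmetric monoidal laws, up to the canonical bijections of strategy sets, under arbitrary rules for composing equilibrium functions. Suppose that it contains the players $\mathcal A_Y$, contains the lenses as a symmetric monoidal subcategory, and that lenses act by substitution:*

$$E_{L;\mathcal G;L'}(x,k)=E_{\mathcal G}\big(P_L(x),\ z\mapsto C_{L'}(z,k(P_{L'}(z)))\big).$$

*Then $\operatorname{Sol}(u)=E_{\bigotimes_i\mathcal A_{Y_i}}(\ast,u)$ is a maximising solution concept that is compositional over pure states.*

*Proof.* Renamings of players and moves are lenses, and so is a player with one move. The monoidal laws and substitution therefore give the invariances in Definition 3. The definition of $\mathcal A_Y$ makes $\operatorname{Sol}$ maximising.

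A network $N$ is a lens $L_N:(X,S)\otimes(\Sigma,\mathbb R^I)\to(Z,R)$. Put $\mathcal A=\bigotimes_i\mathcal A_{Y_i}$ and $F(N)=(\mathcal{ID}\otimes\mathcal A);L_N$. By the monoidal laws, $F$ preserves both compositions. For the constant lens $x:(1,0)\to(X,S)$, the same laws give

$$x;F(N)=\mathcal A;(x\otimes\mathcal{ID});L_N.$$

Substitution on both sides shows that $F(N)=[\![N]\!]$. ∎

Our negative results use compositionality only through the following lemma. For a coalition $J\subseteq I$ and $\alpha\in\mathcal DY_{-J}$, the *reduced game* $u^\alpha$ has players $J$ and payoffs $u_j(-,\alpha)$.

**Lemma 7** (Replacement). *Let $\operatorname{Sol}$ be compositional over $\mathcal M$. Suppose that $u$ and $v$ differ only in the payoffs of players in $J$, and that $\operatorname{Sol}(u^\alpha)=\operatorname{Sol}(v^\alpha)$ for all $\alpha\in\mathcal MY_{-J}$. Then $\operatorname{Sol}(u)=\operatorname{Sol}(v)$.*

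*Proof.* Let $N:(1,0)\to(Y_{-J},\mathbb R^{I\setminus J})$ have players $I\setminus J$, output their moves, and pay them the incoming utility. Let $N_u:(Y_{-J},\mathbb R^{I\setminus J})\to(Y,0)$ have players $J$, output the full profile $y$, pay its players $u_J(y)$, and return the coutility $u_{I\setminus J}(y)$. Define $N_v$ likewise.

The hypotheses say that $[\![N_u]\!]=[\![N_v]\!]$. Hence $[\![N;N_u]\!]=[\![N;N_v]\!]$. Both composites have the identity of $Y$ as their play function, so the bijection identifying them is the identity. Their equilibrium sets are $\operatorname{Sol}(u)$ and $\operatorname{Sol}(v)$. ∎

## 4 Composition over Pure States

In this section $\operatorname{Sol}$ is maximising, respects dominance, and is compositional over pure states.

An *$i$-line* is a set of profiles $L=Y_i\times\{y_{-i}\}$. Let $B_i(L)\subseteq Y_i$ be the set of best replies to $y_{-i}$. Player $i$ *objects* to $y\in L$ if $y_i\notin B_i(L)$. The pure Nash equilibria are the profiles to which nobody objects.

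By Lemma 7 for one-player coalitions, $\operatorname{Sol}(u)$ depends only on the sets $B_i(L)$. Any choice of nonempty sets is realised by paying $1$ for a best reply and $0$ otherwise. We may therefore specify games by their best replies. We first find two situations in which these can be changed.

**Lemma 8.** *Suppose that two games differ only in $B_i(L)$, for one $i$-line $L$, and that some player $j\ne i$ objects to every point of $L$. Then the games have the same solutions.*

*Proof.* Use payoffs $0$ and $1$, but lower the payoff of $j$ on $L$ from $0$ to $-1$. This preserves best replies. Write $L=Y_i\times\{(b,x)\}$, where $b\in Y_j$ and $x$ lists the remaining moves.

Apply Lemma 7 to $J=\{i,j\}$. At states other than $x$ the reduced games are equal. At $x$, the move $b$ is strictly dominated in both, and they become equal when it is deleted. ∎

Different points of a line may have different objectors, including $i$ itself. An auxiliary player can collect these objections.

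**Lemma 9.** *Suppose that two games differ only in $B_i(L)$, and that $L$ contains no pure equilibrium of either game. Then the games have the same solutions.*

*Proof.* Let $V$ and $V'$ be the two values of $B_i(L)$. For nonempty $V_0,V_1\subseteq Y_i$ and $Q\subseteq L$, define a game $G(V_0,V_1,Q)$ with an extra player who chooses $c\in\{0,1\}$. The extra player's unique best reply is $1$ if $y\in Q$, and $0$ otherwise. Player $i$ has best replies $V_c$ on $L\times\{c\}$. All other best replies are as in the original games, regardless of $c$.

We claim that the following four games have the same solutions:

$$G(V,V',\emptyset),\qquad G(V,V',L),\qquad G(V',V',L),\qquad G(V',V',\emptyset).$$

Let $y\in L$. Since $y$ is an equilibrium of neither original game, either some $j\ne i$ objects to $y$, or $y_i\notin V\cup V'$. In both cases a single original player objects to both $(y,0)$ and $(y,1)$. Lemma 8 therefore lets us add $y$ to $Q$ or remove it. Doing so one point at a time gives the first and third equalities.

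The second equality is also an instance of Lemma 8, because for $Q=L$ the extra player objects to all of $L\times\{0\}$. Applying (3) to the first and last games finishes the proof. ∎

**Theorem 10** (Collapse). *Let $\operatorname{Sol}$ be maximising, respect dominance, and be compositional over pure states. Suppose that $u$ and $v$ have the same players and moves, the same pure Nash equilibria, and the same sets of best replies at each of these equilibria. Then $\operatorname{Sol}(u)=\operatorname{Sol}(v)$.*

*Proof.* Let $\Pi$ be the common set of pure equilibria. Changing $u$ into $v$ one line at a time might create new equilibria along the way, so we first prevent this.

Extend $u$ to $u^*$ by two players with moves $s,t\in\{0,1\}$, who do not affect the original payoffs. When $y\in\Pi$, both strictly prefer $0$. When $y\notin\Pi$, they play Matching Pennies with each other.

The game $u^*$ differs from the extension in which both always prefer $0$ only on lines of the new players over profiles $y\notin\Pi$. An original player objects throughout each such line. By Lemma 8 and (3),

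$$\operatorname{Sol}(u^*)=\operatorname{Sol}(u)\otimes\delta_{(0,0)}.$$

The same holds for the corresponding extension $v^*$ of $v$.

The best replies of $u^*$ and $v^*$ differ only on lines $L\times\{(s,t)\}$ with $L\cap\Pi=\emptyset$. At every point of such a line one of the new players objects, whatever the best replies of the original players are. We can therefore change these lines one at a time by Lemma 9, and obtain $\operatorname{Sol}(u^*)=\operatorname{Sol}(v^*)$. ∎

**Corollary 11.** *Under the hypotheses on $\operatorname{Sol}$ in Theorem 10:*

1. *A game without pure Nash equilibria has no solutions.*
2. *Let $u$ and $v$ have the same players and moves, and unique best replies to all pure profiles. Then $\operatorname{Sol}(u)=\operatorname{Sol}(v)$ if and only if they have the same pure Nash equilibria.*

*Proof.* (1) Add a player with moves $0$ and $1$ who affects nobody. The extension has no pure equilibrium, whichever of the two moves we make dominant. Theorem 10 and (3) give $\operatorname{Sol}(u)\otimes\delta_0=\operatorname{Sol}(u)\otimes\delta_1$, so $\operatorname{Sol}(u)$ is empty.

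(2) Sufficiency is Theorem 10. For necessity, suppose that $\operatorname{Sol}(u)=\operatorname{Sol}(v)$ and that $y$ is a pure equilibrium of $u$ but not of $v$. Add two players who do not affect the original payoffs, prefer $0$ at $y$, and play Matching Pennies elsewhere. Lemma 7, applied to the original players, shows that the two extensions have the same solutions.

The extension of $v$ has none, by part 1. The extension of $u$ has the single pure equilibrium $(y,0,0)$, at which best replies are unique. By Theorem 10 it has the solutions of a game in which these moves are strictly dominant, namely $\{\delta_{(y,0,0)}\}$. This is a contradiction. ∎

The hypotheses are consistent: lotteries over pure equilibria satisfy them, since the resulting open games are a recoding of pure open games [7]. Part 2 says that, on games without ties, every example is such a recoding.

**Corollary 12.** *In any category as in Lemma 6 whose solution concept respects dominance, Matching Pennies has no equilibrium. In particular, no category as in Lemma 6 has the parallel composition (1).*

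*Proof.* The first claim follows from Corollary 11. With (1), the solution concept is mixed Nash equilibrium, which respects dominance and solves Matching Pennies. ∎

## 5 Composition over Mixed States

We now let $\mathcal M$ be any class of states. The solution concept respects dominance and is compositional over $\mathcal M$, but need not be maximising.

### 5.1 The states needed for one game

Fix a game $u$ with players $1,\dots,n$. We use $n+1$ compact *test sets* in $\mathcal DY$. The set $T_0$ is the closure of $\mathcal MY$, and for each player $j$,

$$T_j=\{\beta\otimes\alpha\mid\alpha\in\mathcal DY_{-j},\ \beta\in\mathcal DY_j\text{ is a best reply to }\alpha\}.$$

For a distribution in $T_1\cap\dots\cap T_n$, each player's move is independent of the others' joint move and is a best reply to it. This intersection is therefore the set of Nash equilibria.

A *bet* is a function $g:Y\to\mathbb R$, regarded as an affine function on $\mathcal DY$. The game $u[g_1,\dots,g_m]$ adds to $u$ a *spectator*, who affects nobody and has moves $0,\dots,m$. Move $0$ pays nothing, and move $t\geq 1$ pays $g_t(y)$. A list of bets is *safe* if for each $t$ there is a test set on which, pointwise,

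$$g_t<\max(0,g_1,\dots,g_{t-1}).$$

Concatenations and positive multiples of safe lists are safe.

**Lemma 13.** *For a safe list, $\operatorname{Sol}(u[g_1,\dots,g_m])=\operatorname{Sol}(u)\otimes\delta_0$.*

*Proof.* We use induction on $m$. For $m=0$ the spectator can be erased. Otherwise, put $w=u[g_1,\dots,g_m]$ and $w'=u[g_1,\dots,g_{m-1},-1]$. Move $m$ is strictly dominated in $w'$, so it suffices to prove $\operatorname{Sol}(w)=\operatorname{Sol}(w')$.

Suppose that the test set for $g_m$ is $T_0$. At every state in $\mathcal MY$, move $m$ is strictly dominated in both of the spectator's reduced games. They coincide after its deletion, so Lemma 7 applies.

Suppose that the test set is $T_j$ with $j\ge1$. Let $J$ consist of $j$ and the spectator, and fix $\alpha\in\mathcal MY_{-j}$. In both reduced games the payoff of $j$ depends only on the move of $j$. We may thus delete all moves of $j$ outside the set $B$ of best replies to $\alpha$. For each $\beta\in\mathcal MB$ we have $\beta\otimes\alpha\in T_j$. The argument of the previous paragraph, applied to the two remaining two-player games, shows that they have the same solutions. As this holds for every $\alpha$, Lemma 7 for $J$ completes the induction. ∎

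**Theorem 14.** *Let $\operatorname{Sol}$ respect dominance and be compositional over $\mathcal M$. If $\operatorname{Sol}(u)\neq\emptyset$, then the closure of $\mathcal MY$ contains a Nash equilibrium of $u$.*

*Proof.* Let $\mathcal B$ be the set of bets occurring in safe lists, and consider the compact convex set

$$K=\{\mu\in\mathcal DY\mid g(\mu)\le0\text{ for all }g\in\mathcal B\}.$$

We claim that if $f<0$ on $K\cap T$ for some test set $T$, then $f\in\mathcal B$. The compact set $T\cap\{f\ge0\}$ misses $K$, so it is covered by finitely many open sets $\{g>0\}$ with $g\in\mathcal B$. After multiplication by a large constant, the maximum of these bets exceeds $f$ there. On the rest of $T$ we have $f<0$. Concatenating the corresponding multiples of their safe lists and appending $f$ gives a safe list, which proves the claim.

If $K$ were empty, the claim would put the constant bet $1$ in a safe list. This bet strictly dominates move $0$, so Lemma 13 would force $\operatorname{Sol}(u)=\emptyset$. Hence $K$ has an extreme point $\mu$.

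Suppose that $\mu\notin T$ for some test set $T$. Being extreme in $K$, it lies outside the compact convex set $\operatorname{conv}(K\cap T)$. By separation there is a bet $f$ with $f(\mu)>0$ and $f<0$ on $K\cap T$. The claim gives $f\in\mathcal B$, contradicting $\mu\in K$. Thus $\mu$ belongs to every test set. ∎

For example, if the permitted states have at most $m$ points in their support, then a game can be solved only if it has a Nash equilibrium supported on at most $m$ profiles.

### 5.2 The states needed for all games

Theorem 14 leaves open whether a dense class of states suffices. It does not.

**Theorem 15.** *There is a solution concept that respects dominance, is compositional over $\mathcal M$, and is nonempty on every finite game if and only if $\mathcal MX=\mathcal DX$ for every finite nonempty $X$.*

*Proof.* Suppose that $\gamma\in\mathcal DX\setminus\mathcal MX$, and let $Q=\operatorname{supp}\gamma$. Writing $[a=b]$ for the indicator of equality, define $w:X\times X\to\mathbb R$ by

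$$w(a,b)=\begin{cases}[a=b]/\gamma(a)-1&a,b\in Q,\\ 1&a\notin Q,\ b\in Q,\\ -1&a\in Q,\ b\notin Q,\\ 0&a,b\notin Q.\end{cases}$$

We have $w(\alpha,\gamma)=\alpha(X\setminus Q)$. If $\alpha$ is supported on $Q$, then $w(\alpha,b)=\alpha(b)/\gamma(b)-1$ for $b\in Q$. These formulas and their counterparts in the other variable give

$$\max_bw(\alpha,b)>0\quad\text{and}\quad\min_aw(a,\alpha)<0\qquad\text{for all }\alpha\ne\gamma.\tag{4}$$

Let $u$ be the zero-sum game in which the first player chooses $a$ and pays $w(a,b)$ to the second. Add a spectator with move $c=\pm1$. Let $v$, $v^+$ and $v^-$ be the games in which the spectator receives $c\,w(a,b)$, $c$ and $-c$, respectively.

Consider the coalition of the second player and the spectator at a state $\alpha\in\mathcal MX$. Delete the second player's suboptimal moves, which are strictly dominated in the reduced game. By (4), the move $c=-1$ is now strictly dominated in the reduced games of both $v$ and $v^+$. Deleting it and erasing the spectator makes these games equal. Lemma 7 and (3) give

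$$\operatorname{Sol}(v)=\operatorname{Sol}(v^+)=\operatorname{Sol}(u)\otimes\delta_{+1}.$$

Grouping the spectator with the first player instead gives $\operatorname{Sol}(v)=\operatorname{Sol}(v^-)=\operatorname{Sol}(u)\otimes\delta_{-1}$. Hence $\operatorname{Sol}(u)=\emptyset$.

The converse is the mechanism behind Bayesian open games [2]. Nash equilibrium respects dominance and always exists [12]. Fix a context for a composite network and a mixed strategy profile for one component. By affinity, the players of the other component $N$ face the game $N(\alpha',k')$. Here $\alpha'$ is the distribution of the state that $N$ receives, and $k'(x,z)$ is the expected utility returned for output $z$, conditional on receiving $x$. Computing this context needs only the play and coutility functions of the components. A product profile is a Nash equilibrium exactly when each factor is one in its induced context, which proves compositionality over $\mathcal D$. ∎

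When $\gamma$ is a fair coin, $u$ is Matching Pennies. At every other state the responding player has the advantage. The spectator is therefore forced to back whichever player it is grouped with, and the two groupings disagree.

## 6 Approximate Equilibria Compose over Pure States

We now give up exact optimisation. Fix $\varepsilon>0$, and put $\rho=\varepsilon/4$ and $\theta_Y=\varepsilon/(2|Y|)$. Write $\mathcal D^\circ Y$ for the distributions with full support, and $\|\cdot\|$ for the Euclidean quotient norm on $\mathbb R^Y$ modulo constants. The *permitted replies* to $k\in\mathbb R^Y$ are

$$\operatorname{Rep}(k)=\mathcal D(\arg\max k)\ \cup\ \{\phi\in\mathcal D^\circ Y\mid\|k-\theta_Y\log\phi\|<\rho\}.$$

The second set consists of the logit responses [11] to slightly perturbed payoffs. Define

$$\operatorname{Sol}_\varepsilon(u)=\Big\{\bigotimes_i\phi_i\ \Big|\ \phi_i\in\operatorname{Rep}(u_i(-,\phi_{-i}))\text{ for all }i\Big\}.$$

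This contains every Nash equilibrium. For a reply $\phi$ of the second kind and any move $a$,

$$k(a)-\mathbb E_\phi k\ \le\ \theta_Y\big(\log\phi(a)-\mathbb E_\phi\log\phi\big)+2\rho\ \le\ \theta_Y\log|Y|+2\rho\ \le\ \varepsilon.$$

So every element of $\operatorname{Sol}_\varepsilon(u)$ is an $\varepsilon$-Nash equilibrium: no player gains more than $\varepsilon$ by deviating.

The key fact is that the boundary of this set reveals the game. Recovering payoffs from a single logit equilibrium needs further assumptions, such as the parametric ones in [10]. Here none are needed, and the players themselves can be recovered too.

**Lemma 16.** *Let $u$ and $v$ be games in which every player has at least two moves. Suppose that a bijection between their profile sets identifies $\operatorname{Sol}_\varepsilon(u)$ with $\operatorname{Sol}_\varepsilon(v)$. Then this bijection is a renaming of players and moves, after which $u_i-v_i$ is independent of $y_i$ for every $i$.*

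*Proof.* Put $W=\prod_i\mathcal D^\circ Y_i$, and let $V_i$ be $\mathbb R^{Y_i}$ modulo constants. Define

$$F_i^u(\phi)=u_i(-,\phi_{-i})-\theta_{Y_i}\log\phi_i\in V_i.$$

The equation $F_i^u(\phi)=\xi_i$ says that $\phi_i$ is proportional to $\exp((u_i(-,\phi_{-i})-\xi_i)/\theta_{Y_i})$. Hence $\phi\mapsto(\phi_{-i},F_i^u(\phi))$ is an analytic diffeomorphism $W\to W_{-i}\times V_i$. Brouwer's theorem solves these equations for all $i$ simultaneously, so $F^u:W\to\prod_iV_i$ is surjective.

*Recovering the players.* By surjectivity, $\operatorname{Sol}_\varepsilon(u)$ contains a nonempty open subset of $W$. Any polynomial vanishing on it therefore vanishes on all product distributions of $u$. Being a product distribution of $v$ is a polynomial condition, so every product distribution of $u$ is one of $v$, and conversely by symmetry.

Two distinct profiles differ in just one coordinate exactly when their uniform mixture is a product. Our bijection is thus an isomorphism between Cartesian products of complete graphs. Every isomorphism between Cartesian products of connected prime graphs permutes the factors and acts on each separately [9, Chapter 6]. Complete graphs with at least two vertices are prime, so the bijection is a renaming.

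*Recovering the payoffs.* Call $i$ *active* in $u$ if $u_i$ depends on $y_i$. Put $g_i^u=\|F_i^u\|^2-\rho^2$ and

$$O_u=\{\phi\in W\mid g_i^u(\phi)<0\text{ for all }i\text{ active in }u\}.$$

This is a nonempty open set. A fully mixed $\phi_i$ is an exact best reply precisely when $u_i(-,\phi_{-i})$ is constant. That holds everywhere for an inactive player, and on a nowhere dense set for an active one. Thus $\operatorname{Sol}_\varepsilon(u)\cap W$ differs from $O_u$ by a nowhere dense set. The symmetric difference of $O_u$ and $O_v$ is consequently nowhere dense, and in particular $O_u\cap O_v\ne\emptyset$.

Let $i$ be active in $u$. The set $\Gamma=\{g_i^u=0\}$ corresponds under our diffeomorphism to the product of $W_{-i}$ and the sphere of radius $\rho$ in $V_i$. By surjectivity, choose $\phi^*\in\Gamma$ with $F_j^u(\phi^*)=0$ for all $j\ne i$.

Every point of $\Gamma$ near $\phi^*$ lies in the closure both of $O_u$ and of the interior of its complement. At such a point some $g_j^v$, with $j$ active in $v$, must vanish. Otherwise $O_v$ would contain or miss a whole neighbourhood of the point, and the symmetric difference would have nonempty interior. The product of these functions $g_j^v$ therefore vanishes near $\phi^*$ in $\Gamma$. By analyticity, one of them vanishes on the connected component $\Gamma_0$ of $\phi^*$.

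Its index $j$ must be $i$. Indeed, for $j\neq i$ the coordinate $\phi_j$ ranges over all of $\mathcal D^\circ Y_j$ on $\Gamma_0$, and $\|F_j^v\|\to\infty$ as $\phi_j$ approaches the boundary. So $i$ is active in $v$ and $g_i^v=0$ on $\Gamma_0$.

Writing $d(\phi_{-i})=(v_i-u_i)(-,\phi_{-i})\in V_i$, we obtain

$$\|\xi+d(\phi_{-i})\|=\rho$$

for all $\phi_{-i}\in W_{-i}$ and all $\xi$ in one connected component of the sphere. If $\dim V_i\ge2$, the sphere is connected, and comparing $\xi$ with $-\xi$ gives $d=0$. If $\dim V_i=1$, continuity gives either $d\equiv0$ or $d\equiv-2\xi$. The latter would make $\{g_i^u<0\}$ and $\{g_i^v<0\}$ disjoint, contradicting $O_u\cap O_v\ne\emptyset$.

Hence $d=0$ on $W_{-i}$, and by continuity also at pure profiles. Players active in $v$ are handled symmetrically. For players active in neither game the conclusion is immediate. ∎

We can now define the new lifting. Suppose that $F:Z\to\mathcal P(\mathcal D\Sigma)$ has the form $F(z)=\operatorname{Sol}_\varepsilon(u^z)$, for games $u^z$ with common players and moves and with profile set $\Sigma$. Put

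$$\Lambda_\varepsilon(F)(\alpha)=\operatorname{Sol}_\varepsilon\Big(\sum_z\alpha(z)\,u^z\Big).$$

This depends only on $F$ and $\alpha$. After players with one move are erased, Lemma 16 determines the players and moves, and determines each $u_i^z$ up to a term independent of $y_i$. Averages of such terms are again independent of $y_i$, and do not affect $\operatorname{Sol}_\varepsilon$.

**Theorem 17.** *For every $\varepsilon>0$, the solution concept $\operatorname{Sol}_\varepsilon$ is compositional over pure states, contains all Nash equilibria, and contains only $\varepsilon$-Nash equilibria. The probabilistic open games $[\![N]\!]$ that it assigns to networks form a symmetric monoidal category, with parallel composition (1) and with sequential composition (2) for the lifting $\Lambda_\varepsilon$.*

*Proof.* The two inclusions were shown above. Since $\operatorname{Sol}_\varepsilon$ is defined player by player, the solutions of a composite are the products $\phi\otimes\psi$ in which each factor solves the reduced game determined by the other.

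In $N\otimes N'$, affinity of the payoff functions identifies these reduced games with $N(\delta_x,k_1)$ and $N'(\delta_{x'},k_2)$. This gives (1).

In $N;N'$, the players of $N$ face $N(\delta_x,k_\psi)$, again by affinity. The players of $N'$ face $\sum_z\alpha(z)N'(\delta_z,k)$, whose solution set is $\Lambda_\varepsilon(E_{[\![N']\!]}(-,k))(\alpha)$. This gives (2).

Both formulas depend only on the open games of the components. Hence $\operatorname{Sol}_\varepsilon$ is compositional, and the symmetric monoidal laws descend from networks. ∎

## 7 Conclusions and Future Work

For solution concepts that respect dominance, the states recorded by an open game limit what it can solve, whatever the composition rules. With maximising players, pure states lead back to pure equilibria. Existence in all finite games needs every mixed state, which shows that this feature of Bayesian open games cannot be avoided. These results concern open games that record equilibrium sets. They do not restrict frameworks that also retain the players' payoffs.

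Two questions remain. The lifting $\Lambda_\varepsilon$ is defined through reconstruction of payoffs by analytic continuation, and we do not know whether some approximation to Nash equilibrium has a lifting given by a simple formula. Also, refinements such as perfect equilibrium can change when a strictly dominated move is deleted. They fall outside our hypotheses, and it is open which states they need.
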